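# Limits of Convex Reformulation for Two-sided Distributionally Robust Chance Constraints with Independent Errors at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-sided distributionally robust (DR) chance constraint with interval moments has an exact second-order cone program (SOCP) reformulation. This letter asks what changes when the $K$ uncertain errors are also known to be independent. First, the sharp two-sided Chebyshev inequality is found for an even number of independent, centered summands with equal variances, provided that the total variance is at most $0.011$ times the squared threshold. Second, at every fixed risk level $\varepsilon\le0.01$, the feasible set of one constraint in one scalar variable can have exponentially many connected components in $K$. For rational $\varepsilon$ in this range, deciding exact feasibility is coNP-hard. Third, for arbitrary variances and mean intervals strictly inside the limits, the worst-case risk is determined up to a cubic remainder that is uniform in $K$. Independence lowers a risk $\varepsilon$ given by the SOCP by at most $\frac32\varepsilon^2+O(\varepsilon^3)$, and the constant $\frac32$ is sharp.

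**Index Terms**—Two-sided chance constraint, distributionally robust, interval moment, independence, Chebyshev inequality, computational complexity.

## I. Introduction

DR chance constraints protect a power system against every error distribution that agrees with the available information. Most operating limits have two sides. For example, reserves $r^{up}$ and $r^{dn}$ cover the forecasting errors $\xi_1,\dots,\xi_K$ of $K$ wind farms at risk level $\varepsilon$ if

$$\mathbb P(-r^{up}\le \xi_1+\dots+\xi_K\le r^{dn})\ge1-\varepsilon. \tag{1}$$

For known mean and covariance, Xie and Ahmed [2] gave an exact SOCP for such constraints. The underlying scalar inequality goes back to Selberg [3]. Yang, Xu, Xu, and Sun [1] extended the SOCP to moments known only within intervals. Their case study tests the solutions on independent Gaussian errors and observes violation rates far below $\varepsilon$.

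This suggests adding independence to the ambiguity set. Central limit approximations such as [4] point to much smaller margins. Moreover, some other structural information, such as log-concavity, preserves an exact SOCP for centered limits [5].

Less is known about the exact worst case under independence. Hoeffding [6] showed that three-point marginals suffice, which leaves a nonconvex problem. For identically distributed summands, Chebyshev's bound is asymptotically sharp in the far tail but is not attained there [7], [8]. The exact bounds in [9], [10] concern one tail of a sum of nonnegative variables with given means. Hardness results for other ambiguity sets appear in [11], [12]. I know of no earlier sharp two-sided bound for arbitrarily many independent summands with prescribed variances, and of no complexity result for this problem.

The question is therefore whether the reformulation of [1] can be improved to use independence, and how much this would gain. At small risk, this letter shows that no exact convex reformulation exists in general and that the gain is only of second order in $\varepsilon$. To attack both limits, the worst distribution must divide the errors into an upward group and a downward group whose means balance. This is a number partitioning problem.

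The proofs use the standard separation of rare large jumps from small fluctuations. They also use Fourier inversion for lattice sums, as in work on Kanter's concentration bound [13].

## II. Two-sided DR Chance Constraint with Independent Errors

Consider the ambiguity set

$$\mathcal P_{\rm ind}=\{\mathbb P:\ \xi_1,\dots,\xi_K\text{ independent},\ \ \underline\mu_i\le\mathbb E\xi_i\le\bar\mu_i,\ \ \underline\sigma_i^2\le\operatorname{Var}\xi_i\le\bar\sigma_i^2\} \tag{2}$$

and the generic constraint

$$\inf_{\mathbb P\in\mathcal P_{\rm ind}}\mathbb P\big(l(x)\le a(x)^{\rm T}\xi+b(x)\le u(x)\big)\ge1-\varepsilon, \tag{3}$$

where $l,a,b,u$ are affine in $x$. Fix $x$ with $T=(u-l)/2>0$, and put

$$v_i=\frac{a_i^2\bar\sigma_i^2}{T^2},\qquad v=\sum_iv_i,\qquad I=\Big\{\frac{a^{\rm T}\mu+b-(u+l)/2}{T}:\ \underline\mu\le\mu\le\bar\mu\Big\}. \tag{4}$$

Assume that $\bar\beta=\max_{\beta\in I}|\beta|<1$, so that every admissible mean lies strictly inside the limits. The worst-case violation probability in (3) is

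$$R_{\rm ind}=\sup_{\beta\in I}W(\mathbf v;\beta),\qquad W(\mathbf v;\beta)=\sup\mathbb P\Big(\Big|\beta+\sum_iX_i\Big|\ge1\Big). \tag{5}$$

The last supremum is over independent $X_i$ with $\mathbb EX_i=0$ and $\operatorname{Var}X_i\le v_i$.

To see that the non-strict inequality and the omitted lower variance bounds in (5) are harmless, take $t>0$. Independently for each $i$, replace $X_i$ by $(1+t)X_i$ with probability $(1+t)^{-2}$. Otherwise replace it by a symmetric variable that brings the variance to exactly $v_i$. The probability of a strict violation is then at least $(1+t)^{-2K}$ times the probability in (5). Now let $t\to0$.

Let $R_{\rm soc}$ be the worst-case risk underlying the SOCP of [1] with $\overline\Sigma=\operatorname{diag}(\bar\sigma_i^2)$. It equals (5) for a single summand of variance $v$, so $R_{\rm ind}\le R_{\rm soc}$.

**Theorem 1:** suppose that $v_1=\dots=v_K=s>0$ and $Ks\le0.011$, and define

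$$W_K(s)=1-\frac1\pi\int_0^\pi\big(1-2s(1-\cos\theta)\big)^{K/2}\,{\rm d}\theta. \tag{6}$$

1) $W(\mathbf v;0)\le W_K(s)$, with equality for even $K$. Equality is attained by the difference of two independent binomial variables with parameters $K/2$ and $p_0$, where $p_0(1-p_0)=s$.

2) There is an absolute constant $c>0$ such that, for even $K\ge4$ and $|\beta|\le cs^5$,

$$W(\mathbf v;\beta)\le W_K(s)-cs^5|\beta|. \tag{7}$$

In particular, for such $K$, $R_{\rm ind}=W_K(s)$ whenever $0\in I\subseteq[-cs^5,cs^5]$.

*Proof:* see Appendices A and B.

As $K\to\infty$ with $Ks=v$, the bound (6) tends to $1-{\rm e}^{-v}I_0(v)$, where $I_0$ is the modified Bessel function. In [1], a worst mean can always be found at an endpoint of $I$. By (7), under independence it can lie only in the interior.

**Theorem 2:** fix $\varepsilon\in(0,0.01]$ and consider the following constraint on a scalar $x$:

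$$\inf_{\mathbb P\in\mathcal P_{\rm ind}}\mathbb P(-1\le x+\xi_1+\dots+\xi_K\le1)\ge1-\varepsilon. \tag{8}$$

1) For every even $K\ge4$, there are moment bounds for which the feasible set has at least $\binom K{K/2}+1$ connected components.

2) If $\varepsilon$ is rational, then it is coNP-hard to decide, given $K$ and rational moment bounds, whether $x=0$ is feasible.

Both statements hold with exact moments, and also with intervals that all have positive width.

*Proof:* see Appendices A and B.

Thus (8) has in general no exact convex reformulation, even with auxiliary variables. An exact mixed-binary convex formulation can require $K-\log_2(K+1)$ binary variables, because each binary assignment contributes at most one interval. The hardness is of the weak kind, since the reduction uses exponentially fine data.

For general data, measure the variances against the distance to the nearer limit:

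$$V_i=\frac{v_i}{(1-\bar\beta)^2},\qquad V=\sum_iV_i,\qquad \ell=\frac{2\bar\beta}{1-\bar\beta}.$$

**Theorem 3:** for all $K$ and all moment bounds with $\bar\beta<1$,

$$R_{\rm ind}=V-\frac34\Big(V^2-\sum_iV_i^2\Big)+\max_{|d_i|\le V_i}\Big\{\frac34\sum_id_i^2-\frac74d^2-\ell(V-d)\Big\}+O(V^3), \tag{9}$$

where $d=\sum_id_i$ and the implied constant is absolute.

**Corollary 1:** there is an absolute constant $C$ such that, whenever $\bar\beta<1$,

$$R_{\rm soc}-\tfrac32R_{\rm soc}^2-CR_{\rm soc}^3\le R_{\rm ind}\le R_{\rm soc}. \tag{10}$$

The coefficient $\frac32$ cannot be lowered.

*Proofs:* see Appendix C.

For $\ell=0$, the maximum in (9) equals $\frac34\sum_iV_i^2$ exactly when the variances split into two groups of equal sum. For $\ell\ge4V$, it is attained at $d_i=V_i$. Hence the partitioning term appears only when both limits matter.

## III. Case Study

### A. Setup

The IEEE 39-bus test in [1] has $K=10$ wind farms, each with variance at most $656.25\ \text{MW}^2$. Take zero means and equal upward and downward reserves in (1). All values below come from closed formulas.

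### B. Results

*1) Value of independence.* At $\varepsilon=0.01$, Theorem 1 gives the exact reserve. The other two risk levels lie outside its range. There the binomial construction is still admissible and gives a lower bound.

**TABLE I. Smallest symmetric reserve (MW)**

| $\varepsilon$ | SOCP of [1] | Independent errors | Gaussian errors |
|---|---|---|---|
| 0.01 | 810.1 | 807.7 | 208.7 |
| 0.05 | 362.3 | at least 356.7 | 158.8 |
| 0.10 | 256.2 | at least 248.1 | 133.2 |

Independence accounts for little of the distance between the SOCP reserve and the Gaussian reserve.

*2) Loss of convexity.* At $\varepsilon=0.01$, choose a symmetric reserve very slightly below the exact value, so that it is infeasible. By (7), moving a suitable small amount from the upward reserve to the downward reserve restores feasibility. So does the opposite move. The average of two feasible schedules is therefore infeasible.

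## IV. Conclusion

For $\varepsilon\le0.01$, the exact convex reformulation of [1] cannot be extended to independent errors. The feasible set can have exponentially many components, and exact membership is coNP-hard. The SOCP nevertheless overstates a risk $\varepsilon$ by at most $\frac32\varepsilon^2+O(\varepsilon^3)$, for any number of errors. The constants $0.011$ and $0.01$ were not optimized. Theorems 1 and 2 at larger risk, and the exact bound for odd $K$, are left open.

## Appendix A

Let the $X_i$ be as in (5) and put $S=\beta+\sum_iX_i$. Throughout this appendix, $v\le0.011$ and $|\beta|\le0.005$. All implied constants are absolute, and $t_\pm=\max(\pm t,0)$.

### 1) Rounding to a lattice

Let $J_i=\operatorname{sign}X_i$ if $|X_i|>3/4$, and $J_i=0$ otherwise. Say that $i$ *jumps* if $J_i\ne0$. Put $N=\sum_iJ_i$ and $M=\sum_i|J_i|$. With $r_i^\pm=\mathbb P(J_i=\pm1)$, define

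$$r_i=r_i^++r_i^-,\quad d_i=r_i^+-r_i^-,\quad q_i=r_i^+r_i^-,\quad \tau_i=\operatorname{Var}J_i=r_i-d_i^2.$$

Let $\nu_i=\mathbb E(X_i\mid J_i=0)$, $m=\beta+\sum_i\nu_i$, and $U_i=X_i-\nu_i-J_i+m|J_i|$. Then

$$S=N+m(1-M)+\sum_iU_i. \tag{A1}$$

The rounding errors are measured by

$$\omega_i^\pm=\mathbb E(J_iU_i)_\pm,\quad w_i=\mathbb E(U_i^2\mid J_i=0),\quad z_i=\mathbb E(J_i^2U_i^2),\quad e_i=v_i-\operatorname{Var}(J_i-m|J_i|).$$

Write $r,d,q,w,z,\omega^\pm$ for the sums over $i$. Also put

$$\omega=\omega^++\omega^-,\qquad \|e\|=\sum_i|e_i|,\qquad F=\mathbb P(N\ne0,\ |S|<1).$$

Markov's inequality gives $r_i\le16v_i/9$. Since $\mathbb EX_i=0$, we also have $(1-r_i)|\nu_i|\le4v_i/3$. Consequently,

$$r\le0.02,\quad \sum_i|\nu_i|\le0.015,\quad |m|\le0.02,\quad |m-\nu_i|\le0.02,\quad q\le10^{-4},\quad w\le0.0113.$$

Given $J_i=0$, the variable $U_i$ is centered and $|U_i|\le0.765$. If $i$ jumps, then $J_iU_i=|X_i|-1+J_i(m-\nu_i)$, so $J_iU_i\ge-0.27$ and $|U_i|\le X_i^2/2$. Furthermore, $\operatorname{Var}(J_i-m|J_i|)\le1.02^2r_i\le2v_i$. Therefore

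$$\omega\le v/2,\qquad \|e\|\le v. \tag{A2}$$

Expanding the variance in $e_i$ and taking expectations in (A1) give

$$v_i-\tau_i=e_i-2md_i(1-r_i)+m^2r_i(1-r_i), \tag{A3}$$

$$|\beta-d-m(1-r)|\le\omega. \tag{A4}$$

**Lemma 1:** for any $\lambda_1,\dots,\lambda_K\in[0.95,1.05]$,

$$\mathbb P(|S|\ge1)\le\mathbb P(N\ne0)+\sum_i\lambda_ie_i-0.1(\|e\|+\omega+F)+2r^2m^2.$$

*Proof:* let $G=\mathbb P(N=0,\ |S|\ge1)$. Then $\mathbb P(|S|\ge1)=\mathbb P(N\ne0)+G-F$.

*Variance used by the errors.* Since $\mathbb E(U_i;J_i=0)=0$,

$$\operatorname{Cov}(J_i-m|J_i|,U_i)=\mathbb E\big[(J_i-m(1-r_i)-d_i)U_i;\ J_i\ne0\big]\ge0.96\,\omega_i^+-1.04\,\omega_i^-.$$

Also $(\mathbb EU_i)^2\le r_iz_i$, so $\operatorname{Var}U_i\ge0.98(w_i+z_i)$. The bound $\operatorname{Var}X_i\le v_i$ now yields

$$g_i:=e_i+2.08\,\omega_i^-\ge1.92\,\omega_i^++0.98(w_i+z_i)\ge0. \tag{A5}$$

*Upper bound on $G$.* If $N=0$, then $M=0$ or $M\ge2$. Given $M=0$, we have $S=m+Z$, where $Z$ is a sum of independent centered terms and $\mathbb EZ^4\le(0.765^2+3w)w$. This case contributes at most $\mathbb EZ^4/0.98^4\le0.672w$.

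For $M\ge2$, condition on all $J_i$ and on the $U_i$ that jump. The remaining $U_i$ are centered and have total variance at most $w$. By (A1) and Cauchy–Schwarz, this case contributes at most

$$\mathbb E(S^2;M\ge2)\le\mathbb E\Big[w+2m^2(M-1)^2+2M\sum_iJ_i^2U_i^2;\ M\ge2\Big]\le\tfrac12r^2w+2r^2m^2+4rz.$$

The last step uses $\mathbb EM(M-1)\le r^2$ and $M\mathbf 1_{\{M\ge2\}}\le2\sum_{j\ne i}|J_j|$. Thus

$$G\le0.68w+0.08z+2r^2m^2. \tag{A6}$$

*Lower bound on $F$.* Suppose that only $i$ jumps and that $t_0=J_iU_i<0$. Then $J_iS=1+t$, where $t$ has conditional mean $t_0$ and conditional variance at most $w$. For all real $t$,

$$\mathbf 1_{\{|1+t|<1\}}\ge-4t-4t^2.$$

Because $|t_0|\le0.27$, the conditional probability of $|S|<1$ is at least $2.92|t_0|-4w$. The probability that no other index jumps is at least $0.98$. Summing over $i$ gives

$$F\ge2.86\,\omega^--0.08w. \tag{A7}$$

*Combination.* With $g=\sum_ig_i$, we have $\sum_i\lambda_ie_i\ge0.95g-2.184\,\omega^-$ and $\|e\|\le g+2.08\,\omega^-$. By (A7) and (A5),

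$$\sum_i\lambda_ie_i-0.1(\|e\|+\omega)+0.9F\ge0.85g-0.1\,\omega^+-0.072w\ge0.76(w+z).$$

By (A6), the right side is at least $G-2r^2m^2$. ∎

### 2) The lattice problem

Write $y=1-\cos\theta$, and let $\langle\cdot\rangle$ denote the average over $\theta\in[0,\pi]$. Then $\langle y\rangle=1$, $\langle y^2\rangle=3/2$, and $\langle\sin^2\theta\rangle=1/2$. Define

$$h_{\mathbf v}=\prod_i(1-2v_iy)^{1/2},\qquad \Phi(\mathbf v)=\langle h_{\mathbf v}\rangle.$$

For any nonnegative vector whose entries sum to at most $0.02$, we have $0.95\le h\le1$.

Fix $s\in(0,0.011]$ and let $\delta=\max_i|v_i-s|$. Define $p_0,p_i\in[0,0.02]$ by $p_0(1-p_0)=s$ and $p_i(1-p_i)=v_i$.

**Lemma 2:** with $\mathcal E=\|e\|+\omega+q+F+m^2$,

$$\mathbb P(|S|\ge1)\le1-\Phi(\mathbf v)-0.03\,\mathcal E+4(\delta+|\beta|)^2.$$

*Proof:* put $A=\|e\|+\omega+5q$ and $L=A+\delta+|\beta|$. By (A2), $A\le0.017$.

*Distance from equal parameters.* Let $k_i=|e_i|+2.02|m|r_i+4q_i$. By (A3), $|v_i-\tau_i|+4q_i\le k_i$. We have $r_i(1-r_i)=\tau_i-4q_i$, and $t(1-t)$ has slope at least $0.96$ on $[0,0.02]$. Hence

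$$|r_i-p_i|\le1.05k_i,\qquad |r_i-p_0|\le1.05(k_i+\delta). \tag{A8}$$

Moreover,

$$H:=\sum_i|d_i|(k_i+\delta)\le0.02L+0.001|m|.$$

*Modulus.* The characteristic function of $J_i$ is $\varphi_i=1-r_iy+{\rm i}\,d_i\sin\theta$, and

$$|\varphi_i|^2=1-2\tau_iy+4q_iy^2.$$

Thus $\varphi=\prod_i\varphi_i$ satisfies $|\varphi|\ge h_{\boldsymbol\tau}(1+4qy^2)^{1/2}$. It follows that $\langle|\varphi|\rangle\ge\Phi(\boldsymbol\tau)+q$.

*Phase.* An argument of $\varphi$ is $\alpha=\sum_id_i\,\kappa(|d_i|,r_i)$, where

$$\kappa(t_1,t_2)=\int_0^1\frac{(1-t_2y)\sin\theta}{(1-t_2y)^2+t^2t_1^2\sin^2\theta}\,{\rm d}t.$$

On $[0,0.02]^2$ we have $0\le\kappa\le1.05\sin\theta$, and both partial derivatives are at most $2.2\sin\theta$ in absolute value. Compare each $\kappa(|d_i|,r_i)$ with $\kappa(p_0,p_0)$. Using $|d_i|(r_i-|d_i|)\le2q_i$, (A8), and (A4), we get

$$|\alpha|\le(1.05|d|+4.62H+4.4q)\sin\theta\le(1.06|m|+1.15L)\sin\theta.$$

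Fourier inversion gives $\mathbb P(N=0)=\langle|\varphi|\cos\alpha\rangle\ge\langle|\varphi|\rangle-\langle\alpha^2\rangle/2$. Therefore

$$\mathbb P(N\ne0)\le1-\Phi(\boldsymbol\tau)-q+0.57m^2+0.67L^2. \tag{A9}$$

*Passing from $\boldsymbol\tau$ to $\mathbf v$.* By the mean value theorem, there is a point $\tilde{\mathbf v}$ between these vectors such that

$$\Phi(\boldsymbol\tau)=\Phi(\mathbf v)+\sum_i\lambda_i(v_i-\tau_i),\qquad \lambda_i=\Big\langle\frac{y\,h_{\tilde{\mathbf v}}}{1-2\tilde v_iy}\Big\rangle.$$

Since $0.95\le h_{\tilde{\mathbf v}}\le(1-2\tilde v_iy)^{1/2}$, each $\lambda_i$ lies in $[0.95,1.05]$. So does $\lambda_0=\langle yh_{\tilde{\mathbf v}}/(1-2sy)\rangle$. Also $|\lambda_i-\lambda_0|\le3.5|\tilde v_i-s|\le3.5(k_i+\delta)$. With (A8), this gives

$$|\lambda_i(1-r_i)-\lambda_0(1-p_0)|\le5(k_i+\delta).$$

Apply (A3) and then (A4):

$$\Phi(\mathbf v)-\Phi(\boldsymbol\tau)+\sum_i\lambda_ie_i\le2\lambda_0(1-p_0)md+10|m|H\le-1.81m^2+2.3|m|L. \tag{A10}$$

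Combine Lemma 1, (A9), and (A10), and use $2.3|m|L\le1.15(m^2+L^2)$. The result is

$$\mathbb P(|S|\ge1)\le1-\Phi(\mathbf v)-0.1(A+F)-0.08m^2+1.82L^2.$$

Finally, $1.82L^2\le3.64A^2+3.64(\delta+|\beta|)^2$ and $3.64A^2\le0.07A$. ∎

### 3) The cost of an unbalanced mean

Call $\chi\in\{\pm1\}^K$ *balanced* if $\sum_i\chi_i=0$. For even $K$, put

$$\Delta=\min_{\chi\text{ balanced}}\Big|\beta-\sum_i\chi_ip_i\Big|.$$

**Lemma 3:** there is an absolute rational constant $c_0\in(0,1]$ such that, for even $K\ge4$ and $\max(\delta,|\beta|)\le s^2$,

$$W(\mathbf v;\beta)\le1-\Phi(\mathbf v)-c_0s^5\Delta+4(\delta+|\beta|)^2.$$

*Proof:* by Lemma 2, it suffices to prove $\Delta=O(\mathcal E/s^5)$ for every admissible choice of the $X_i$. Since $\Delta\le1$, we may assume that $\mathcal E\le c_1s^3$ for a sufficiently small absolute $c_1$. Note that $Ks\le0.012$, and that $w=O(\mathcal E)$ by (A5).

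*The jump directions are balanced.* By (A3), $r_i\ge s/2$. Let $\chi_i$ be the more likely nonzero value of $J_i$, with ties broken arbitrarily. Then $\mathbb P(J_i=\chi_i)\ge s/4$ and $|d_i-\chi_ir_i|\le8q_i/s$. By (A4) and (A8),

$$\Big|\beta-\sum_i\chi_ip_i\Big|=O(|m|+\mathcal E/s). \tag{A11}$$

Since $|m|\le\sqrt{\mathcal E}$ and $|p_i-p_0|\le1.05\delta$, we obtain

$$p_0\Big|\sum_i\chi_i\Big|\le s^2+1.05Ks^2+O(\sqrt{c_1}\,s)<p_0.$$

Hence $\chi$ is balanced.

*The errors are small in mean.* Condition on the event $\{J_i=\chi_i,\ M=1\}$, which has probability at least $s/5$. Put $Z_i=\sum_{j\ne i}U_j$ and $t=\chi_i(U_i+Z_i)$, so that $\chi_iS=1+t$. If $-2<t<0$, then $|S|<1$. If $t\le-2$, then $|Z_i|\ge|t|-0.27$, and so $|t|\le Z_i^2$. In all cases,

$$(\chi_iZ_i)_-\le t_-+|U_i|\le2\cdot\mathbf 1_{\{|S|<1\}}+Z_i^2+|U_i|.$$

The conditional expectation of the right side is $O(\mathcal E/s)$. As $Z_i$ is conditionally centered, the conditional expectation of $|Z_i|$ is also $O(\mathcal E/s)$. Jensen's inequality then gives $\mathbb E(|U_j|\mid J_j=0)=O(\mathcal E/s)$ for each $j\ne i$. Since $i$ is arbitrary and $K\le1/s$,

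$$\sum_j\mathbb E|U_j|=O(\mathcal E/s^2). \tag{A12}$$

*Triple jumps force $m$ to be small.* Suppose that $m\ne0$. Each sign occurs at least twice in $\chi$. Thus the event $\{M=3,\ N=\operatorname{sign}m\}$ has probability at least $0.98(s/4)^3$. On this event, (A1) reads

$$S=(1-2|m|)\operatorname{sign}m+\sum_jU_j.$$

Hence $|S|<1$ unless $|\sum_jU_j|\ge2|m|$. By (A12) and Markov's inequality,

$$0.98(s/4)^3\le F+O\Big(\frac{\mathcal E}{s^2|m|}\Big).$$

Because $F\le c_1s^3$, this forces $|m|=O(\mathcal E/s^5)$. Substitution in (A11) completes the proof. ∎

## Appendix B

Both proofs use one construction. Let $B_i$ be independent Bernoulli variables with parameters $p_i$. For a sign vector $\chi$, take $X_i=\chi_i(B_i-p_i)$ and $\beta=\sum_i\chi_ip_i$. Then $S=\sum_i\chi_iB_i$ is an integer, and its characteristic function has modulus $h_{\mathbf v}$. Thus $\mathbb P(S=0)\le\Phi(\mathbf v)$, and

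$$W\Big(\mathbf v;\sum_i\chi_ip_i\Big)\ge1-\Phi(\mathbf v). \tag{B1}$$

*Proof of Theorem 1:* here $\delta=0$ and $1-\Phi(\mathbf v)=W_K(s)$. Lemma 2 with $\beta=0$ gives the upper bound. For even $K$, (B1) with a balanced $\chi$ gives equality. Finally, $\Delta=|\beta|$, so Lemma 3 gives (7) with $c=c_0/8$. ∎

*Proof of Theorem 2:* let $K\ge4$ be even, and let $n_1,\dots,n_K$ be positive integers with sum $n$. Call $\sum_i\chi_in_i$ a *balanced sum* when $\chi$ is balanced. Set

$$\gamma=c_0\Big(\frac{\varepsilon}{3K}\Big)^5,\qquad \eta=\frac{\gamma}{400n^2},\qquad p_i=p_0+\eta n_i,\qquad v_i=p_i(1-p_i),$$

where $p_0\in[\varepsilon/(2K),\,0.0105/K]$ is chosen below. With $s=p_0(1-p_0)$, we have $v\le0.011$, $c_0s^5\ge\gamma$, and $\sum_i|v_i-s|\le\eta n$.

*Choice of $p_0$.* The function $\Phi$ is symmetric, and its second partial derivatives are at most $2$ in absolute value in this range. Taylor expansion at the constant vector with entries $v/K$ gives

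$$|1-\Phi(\mathbf v)-W_K(v/K)|\le4\eta^2n^2=0.01\gamma\eta.$$

For even $K$,

$$W_K(t)=1-\sum_{j=0}^{K/2}\binom{K/2}{j}\binom{2j}{j}(-t)^j.$$

The inequalities $1-vy\le(1-2vy/K)^{K/2}\le1-vy+v^2y^2/2$ give $v-\frac34v^2\le W_K(v/K)\le v$. Hence $W_K(v/K)$ is below $\varepsilon$ at the left end of the range of $p_0$ and above $0.0103$ at the right end. It is also $2K$-Lipschitz in $p_0$. Bisection therefore finds a $p_0$ with $W_K(v/K)-\varepsilon\in[0.1\gamma\eta,\,0.2\gamma\eta]$. For fixed rational $\varepsilon$, this takes polynomial time and produces rational data. We then have

$$\varepsilon<1-\Phi(\mathbf v)\le\varepsilon+0.21\gamma\eta. \tag{B2}$$

*The instance.* Set $\bar\sigma_i^2=v_i$, and take any lower variance bounds. Give each $\xi_i$ a mean interval centered at $0$, with any radius in $[0,\eta/(2K)]$. Consider $x=\eta j$ for an integer $j$ with $|j|\le n+1$.

If $j$ is a balanced sum, then $x=\sum_i\chi_ip_i$ for a balanced $\chi$. By (B1) and (B2), $x$ is infeasible.

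If $j$ is not a balanced sum, then every $\beta\in I$ has $\Delta\ge\eta/2$. Also $\delta+|\beta|\le3\eta n\le s^2$. Lemma 3 gives

$$W(\mathbf v;\beta)\le\varepsilon+(0.21-0.5+0.09)\gamma\eta<\varepsilon,$$

so $x$ is feasible.

For part 1), take $n_i=2^i$. The balanced sums are $\binom K{K/2}$ distinct even integers. They give infeasible points, while their odd neighbors give feasible points.

For part 2), $x=0$ is infeasible exactly when the $n_i$ split into two groups of equal size and equal sum. This version of PARTITION is NP-complete [14, problem SP12]. ∎

## Appendix C

*Proof of Theorem 3:* the maximum in (9) is $O(V^2)$ in absolute value, uniformly in $\ell$. We may therefore assume that $V$ is below a small absolute constant. Discard indices with $v_i=0$, and define

$$\Psi(\mathbf d;\beta)=v-\frac34\Big(v^2-\sum_iv_i^2\Big)+\frac34\sum_id_i^2-\frac74d^2+2\beta d.$$

We first prove that

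$$W(\mathbf v;\beta)=\max_{|d_i|\le v_i}\Psi(\mathbf d;\beta)+O(v^3)\qquad\text{for }|\beta|\le3v. \tag{C1}$$

*An expansion.* In the notation of Appendix A, both $r$ and $|m|$ are now $O(v)$. Counting single jumps and pairs of jumps of equal sign gives

$$\mathbb P(N\ne0)=r-\frac34\Big(r^2-\sum_ir_i^2\Big)+\frac14\Big(d^2-\sum_id_i^2\Big)+O(v^3).$$

By (A3),

$$\sum_ie_i=v-r+\sum_id_i^2+2md+O(v^3),\qquad \sum_i|r_i-v_i|\le\|e\|+O(v^2).$$

By (A4), $m=\beta-d+O(v^2+\omega)$. Together these give

$$\mathbb P(N\ne0)+\sum_ie_i=\Psi(\mathbf d;\beta)+O(v^3+v\|e\|+v\omega). \tag{C2}$$

*Upper bound in (C1).* Since $|d_i|\le r_i$, clipping each $d_i$ to $[-v_i,v_i]$ changes $\Psi$ by $O(v^3+v\|e\|)$. Apply Lemma 1 with $\lambda_i=1$. For small $v$, its term $-0.1(\|e\|+\omega)$ absorbs the terms $O(v\|e\|+v\omega)$.

*Lower bound in (C1).* Let $\mathbf d^*$ be a maximizer, with sum $d^*$. Choose independent $J_i\in\{-1,0,1\}$ with parameters

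$$r_i=v_i+(d_i^*)^2+2(\beta-d^*)d_i^*-C_1v^2v_i,\qquad d_i=d_i^*r_i/v_i.$$

Put $m=(\beta-d)/(1-r)$, and let $X_i$ be $J_i-m|J_i|$ minus its mean. If $C_1v\le1$, then (A3) gives $e_i=C_1v^2v_i+O(v^2v_i)$, with an implied constant independent of $C_1$. A large absolute $C_1$ thus ensures that $\operatorname{Var}X_i\le v_i$.

Now $S=N+m(1-M)$. A single jump, or two jumps of equal sign, gives $|S|\ge1$. Hence $\mathbb P(|S|\ge1)\ge\mathbb P(N\ne0)-O(v^3)$. The calculation (C2) applies with $\omega=0$ and $\|e\|=O(v^3)$. Since $\sum_i|d_i-d_i^*|=O(v^2)$, this proves (C1).

Two cases remain.

*Case 1: $\ell\le4V$.* Then $\bar\beta\le3v$. The maximum in (C1) is even and convex in $\beta$, so its largest value on $I$ occurs at $|\beta|=\bar\beta$. Substituting $v_i=V_i(1-\ell+O(V^2))$ and $2\bar\beta=\ell+O(V^2)$ gives (9).

*Case 2: $\ell>4V$.* For $\ell\ge4V$, the expression in braces in (9) increases in each $d_i$. The main term of (9) is therefore $V-\frac52V^2+\frac32\sum_iV_i^2$, which does not depend on $\ell$.

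Divide the centered sum by $1-\bar\beta$. For every admissible mean, its safe interval contains $[-1,1]$ and has length $2+\ell$. Shrink this interval to length $2+4V$ while keeping $[-1,1]$ inside. This cannot lower the risk, so Case 1 gives the upper bound.

For the lower bound, take a mean attaining $\bar\beta$. By symmetry, assume that the nearer limit is the upper one. Use the construction above for $\ell=4V$ with $d_i^*=v_i$; it is valid for any $\mathbf d^*$ in the box. All jumps are upward, so the counted violations remain when the lower limit is moved away. ∎

*Proof of Corollary 1:* Cantelli's extremal distribution gives $R_{\rm soc}\ge V/(1+V)$. By enlarging $C$, we may thus assume that $V$ is small. Theorem 3 for one summand gives

$$R_{\rm soc}=V+\max_{|d|\le V}\{-d^2-\ell(V-d)\}+O(V^3)=V+O(V^2).$$

Take a maximizing $d$, and use $d_i=dV_i/V$ in (9). Then

$$R_{\rm soc}-R_{\rm ind}\le\frac34\Big(1+\frac{d^2}{V^2}\Big)\Big(V^2-\sum_iV_i^2\Big)+O(V^3)\le\frac32V^2+O(V^3),$$

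which proves (10). For equal variances and $\ell\ge4V$, the difference is $\frac32(1-1/K)V^2+O(V^3)$. Letting $K\to\infty$ and $V\to0$ proves sharpness. ∎
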